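\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\cU}{\mathcal U}
\newcommand{\fg}{\mathfrak g}
\newcommand{\fL}{\mathfrak L}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\divv}{\operatorname{div}}

\begin{document}
\title[Solid controllability by two modes]{Solid Controllability of Fluids by Two Modes on Every Smooth Simply Connected Plane Domain under the Lions Condition}
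\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Navier--Stokes and Euler systems, under the Lions boundary condition, on an arbitrary bounded simply connected plane domain with smooth boundary. The control acts on finitely many Dirichlet eigenfunctions, one of which is the ground state. Suppose that another one is non-radial and that its eigenvalue avoids a finite set determined by the domain. We prove that the only obstruction to controllability is then a rotation which preserves all the forced modes. Controllability holds from smooth data and in any time; it is approximate in the $L^2$ norm of the velocity and solid in finite-dimensional projections. Hence two modes, chosen independently of the viscosity, control every such domain, while one mode never does. On the disc there are no exceptional eigenvalues.
\end{abstract}
\maketitle

\section{Introduction}

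This paper concerns the equations
\begin{equation}\label{ns}
\partial_tu+\nabla_uu+\nabla p=\nu\Delta u+\sum_{i=1}^dv_i(t)F_i(x),\qquad \divv u=0,
\end{equation}
on a bounded simply connected domain $M\subset\R^2$ with $C^\infty$ boundary. Here $\nu\ge0$, so both the Navier--Stokes (NS) and the Euler systems are included. We impose the Lions condition: $u$ is tangent to $\partial M$ and its vorticity vanishes there. The forcing is degenerate. The vorticities of the fields $F_i$ are eigenfunctions of the Dirichlet Laplacian, or \emph{modes}, and only the scalar functions $v_i(t)$ are at our disposal. We ask which sets of modes make the system controllable.

On the flat torus the answer is known. Agrachev and Sarychev \cite{AS05,AS06} reduced the question to a saturation property of sets of lattice points, and this property has a simple arithmetic description \cite{AS06,HM}. Their method was carried over to the 3D torus by Shirikyan \cite{Sh}, to the rectangle by Rodrigues \cite{Ro06}, and to 3D boxes and flat cylinders by Phan and Rodrigues \cite{PR,Ph}. In all these cases the interaction of two modes can be computed explicitly. As is observed in \cite{Ro24}, the known examples are all related to the torus or to the sphere.

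The work closest to ours is \cite{AS}. There Agrachev and Sarychev treat the sphere. They also obtain controllability by a few modes (eight, in the preprint of January 2007) on a \emph{residual} set of simply connected domains with analytic boundary. That argument deforms a smoothed rectangle, and it does not decide whether a given domain is controllable.

Recent progress has gone in other directions. Buffe, Duca and Parada construct finite saturating families on arbitrary compact manifolds for power nonlinearities \cite{BDP1}, by a theorem of Stone--Weierstrass type. They also find finitely many localized forces which control the NS system on the torus \cite{BDP2}. The papers \cite{HLZ,HLZZ} prove global controllability on general domains with no-slip walls, using controls which are arbitrary functions of $(t,x)$ on a subdomain or on a part of the boundary.

Here we remove the genericity assumption, bring the number of modes down to the least possible value, and identify the obstruction. Let the ground state be forced, together with at least one non-radial mode whose eigenvalue lies outside a finite set depending on $M$. Then the system is controllable, in the senses of Section~\ref{defs}, \emph{if and only if no nontrivial rotation of $M$ preserves all the forced modes}. In particular two modes suffice on every domain of our class.

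The proof computes no eigenfunctions. The directions produced by Lie extensions span a closed subspace $V\subset L^2(M)$, which is invariant under the Euler equation linearized at each forced mode. Our main step is an alternative for such subspaces. In the absence of symmetry, near almost every point, rapidly oscillating waves belong either all to $V$ or all to $V^\perp$, up to negligible errors. The second case cannot occur everywhere, because the flow of the ground state shears all but finitely many modes into small scales. The first case, even on one small disc, implies controllability.

Section~\ref{defs} contains the definitions and the statements. Section~\ref{ext} gives an abstract controllability criterion, and Section~\ref{shear} deals with the shearing. The bracket computations of Section~\ref{lie} lead to the alternative in Section~\ref{pack}. General domains are treated in Section~\ref{gen} and the disc in Section~\ref{disc}. Ideas borrowed from elsewhere are credited where they are used.

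\section{NS/Euler system forced at a few modes. Definitions and results}\label{defs}

\subsection{Vorticity form of the system}
Let $A=-\Delta$ with the Dirichlet condition, and put
\[
\{a,b\}=\partial_1a\,\partial_2b-\partial_2a\,\partial_1b,\qquad X_a=\{a,\cdot\}.
\]
The velocity is recovered from $w=\partial_2u_1-\partial_1u_2$ as $u=X_{A^{-1}w}$, and (\ref{ns}) becomes
\begin{equation}\label{eq}
\dot w=N(w)-\nu Aw+\sum_{i=1}^dv_i(t)f_i,\qquad N(w)=-\{A^{-1}w,w\}.
\end{equation}
Here the $f_i$ are real modes, $Af_i=\lambda_if_i$. \emph{Throughout the paper $f_1>0$ is the ground state.} The other $f_i$ need not be consecutive modes. A mode is called \emph{radial} if $M$ is a disc and the mode is invariant under all its rotations. Modes are real analytic in $M$.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L^2$ product and norm. The \emph{energy norm} $\|w\|_e=\|A^{-1/2}w\|$ is the $L^2$ norm of the velocity; the corresponding dual space is $H^1_0$. Let
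\[
\cH=H^2\cap H^1_0,\qquad \cE=\{w\in C^\infty(\overline M):\ w|_{\partial M}=0\}.
\]
We use the classical two-dimensional well-posedness theory \cite{Ka,Li,Te} in the following form. For $\nu\ge0$, $w_0\in\cH$ and bounded controls, (\ref{eq}) has a unique solution in $C([0,T];\cH)$, bounded in terms of the data. For zero control the solution map $S_t$ sends $\cE$ continuously into $\cE$, and it does not increase the energy norm on $\cH$.

The polarization $\cB(g,w)=N(g+w)-N(g)-N(w)$ satisfies
\begin{equation}\label{B}
\cB(g,\cdot)=-X_{A^{-1}g}+X_gA^{-1}.
\end{equation}
For $g\in\cE$ this is the sum of a divergence-free vector field tangent to $\partial M$ and an operator bounded on $L^2$ and on every $H^k\cap H^1_0$. Any such sum generates a strongly continuous group on these spaces. The group preserves $\cE$, which is therefore a core. With $X_i=X_{f_i}$ we have
\[
\cB(f_i,\cdot)=-\lambda_i^{-1}D_i,\qquad D_i=X_i(1-\lambda_iA^{-1}).
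\]

A quantity is \emph{negligible} if it decays faster than every power of the asymptotic parameter in use. A family in $\cE$ is \emph{tempered} if each of its $C^k$ norms is bounded by a power of that parameter.

\subsection{Controllability}
Let $E_T(v)=w(T)$ be the end-point map of (\ref{eq}) for a given initial state $w_0$. It is defined on bounded controls, which we endow with the $L^1$ metric. The following notions are modelled on \cite{AS}.

\begin{definition}[approximate controllability]
The system is time-$T$ approximately controllable if, for each $w_0\in\cE$, the image of $E_T$ is dense in $\cH$ in the energy norm.
\end{definition}

\begin{definition}[solid controllability in projections]
The system is time-$T$ solidly controllable in projections if the following holds. Let $w_0\in\cE$, let $\cL\subset H^1_0$ be a finite-dimensional subspace with $L^2$-orthogonal projection $\Pi$, and let $S\subset\cL$ be bounded. Then there is a compact set of controls on which $\Pi E_T$, and every continuous map sufficiently close to it in the uniform norm, takes all values in $S$.
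\end{definition}

\subsection{The problem and the answers}
A \emph{symmetry} of the forcing is a rotation $\sigma\neq\mathrm{id}$ of the plane such that $\sigma M=M$ and $f_i\circ\sigma=f_i$ for all $i$. A symmetry plainly prevents controllability. The problem is whether anything else does.

\begin{thm}[controllability criterion]\label{main}
Let $M\subset\R^2$ be a bounded simply connected domain with $C^\infty$ boundary. There is a finite set $\Lambda(M)\subset\R$ with the following property. Let $f_1$ be the ground state, let $f_2$ be a non-radial mode with $\lambda_2\notin\Lambda(M)$, and let $f_3,\dots,f_d$ ($d\ge2$) be any modes. Then for all $\nu\ge0$ and $T>0$ the following are equivalent:

i) the system (\ref{eq}) is time-$T$ approximately controllable;

ii) it is time-$T$ solidly controllable in projections;

iii) the forcing has no symmetry.
\end{thm}

\begin{corollary}[controllability by two modes]\label{two}
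On every such domain there are infinitely many linearly independent modes $f_2$ such that i) and ii) hold for the pair $f_1,f_2$, for all $\nu\ge0$ and $T>0$. If $M$ has no rotational symmetry, every mode with sufficiently large eigenvalue will do. Forcing a single mode never gives i) or ii).
\end{corollary}

On the disc one can take $\Lambda(M)=\emptyset$; see Theorem~\ref{discthm}.

\begin{remark}
Our proof gives no effective bound for $\Lambda(M)$, and we do not know whether this set can always be taken empty. We make no claim about sets of modes which omit the ground state, apart from the last assertion of the corollary.
\end{remark}

\section{Lie extensions: an abstract controllability criterion}\label{ext}

The extensions below are versions of those in \cite{JK,AS06,AS}, realized by large short controls as in \cite{GHM}. We need a form of them which tolerates negligible errors.

\subsection{Compatible directions}
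Let $w$ solve (\ref{eq}), and let a curve $z$ in $\cH$ solve the same equation with an additional residual term $r$. Then
\begin{equation}\label{stab}
\|w(t)-z(t)\|_e\le e^{\int_0^t\|\nabla^2A^{-1}z\|_{L^\infty}}\Big(\|w(0)-z(0)\|_e+\int_0^t\|r\|_e\Big).
\end{equation}
To see this, pair the equation for $w-z$ with $\psi=A^{-1}(w-z)$. The viscous term is nonpositive, and the nonlinear terms reduce to $\int\nabla X_{A^{-1}z}:\nabla\psi\otimes\nabla\psi$.

Let $B$ be a compact metric space and let $a,b:B\to\cE$ be continuous. We write $a\overset{\theta}{\leadsto}b$ if for every $\eps>0$ there are $\delta>0$, $\tau<\theta+\eps$, and controls $v_p$ on $[0,\tau]$, continuous in $p\in B$, with the following property: $v_p$ steers every $w_0\in\cH$ with $\|w_0-a(p)\|_e<\delta$ to a state $w(\tau)$ with $\|w(\tau)-b(p)\|_e<\eps$. We omit $\theta$ when it is zero.

The relation is transitive, the times being added. If $a\overset{\theta_n}{\leadsto}b_n$ with $\theta_n\to0$, and $b_n\to b$ uniformly in the energy norm, then $a\leadsto b$. By (\ref{stab}), $a\overset{\theta}{\leadsto}S_\theta a$.

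\begin{definition}
Let $\cC$ be the set of $c\in\cE$ such that $a\leadsto a+sc$ for all $B$ and all continuous $a:B\to\cE$, $s:B\to[0,\infty)$. The elements of $\cD=\cC\cap(-\cC)$ are called compatible directions. Let $V$ be the closure of $\cD+i\cD$ in $L^2(M;\mathbb C)$.
\end{definition}

Thus $\cC$ is a convex cone and $\cD$ is a linear space. Both are relatively closed in $\cE$ in the energy norm.

\begin{proposition}[three extensions]\label{moves}
a) $f_1,\dots,f_d\in\cD$.

b) Let $g_n^1,g_n^2$ be tempered sequences in $\cE$ whose $L^2$ distances to $\cD$ are negligible. If $N(g^1_n)+N(g^2_n)\to c\in\cE$ in the energy norm, then $c\in\cC$. In particular $N(\cD)\subset\cC$.

c) If $g\in\cD$, $N(g)\in\cD$ and $Ag\in\cE$, then $e^{t\cB(g,\cdot)}\cD=\cD$ for all $t\in\R$. In particular $e^{tD_i}V=V$.
\end{proposition}

\begin{proof}
a) Use the control $v_i=\pm s/\tau$ on $[0,\tau]$, apply (\ref{stab}) with $z=a\pm(t/\tau)sf_i$, and let $\tau\to0$.

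b) Choose $\tilde g^j_n\in\cD$ with $\|g^j_n-\tilde g^j_n\|$ negligible. First for $j=1$ and then for $j=2$, translate the state by $R\sqrt s\,\tilde g_n^j$, apply $S_{R^{-2}}$, and translate by $-R\sqrt s\,\tilde g_n^j$. This takes $a$ to a family $b_n$ in time $2R^{-2}$. Compare the first free motion with
\[
z(t)=a+R\sqrt s\,g_n^1+R^2t\,sN(g_n^1),\qquad 0\le t\le R^{-2}.
\]
Compare the second with the analogous curve based at $a+sN(g_n^1)$. For both curves the residual and $\|\nabla^2A^{-1}z\|_{L^\infty}$ are $O(Rn^q)$ for some fixed $q$. Take $R=n^{q+1}$. Then (\ref{stab}) gives
\[
\|b_n-a-sN(g_n^1)-sN(g_n^2)\|_e\le C/n+CR\textstyle\sum_j\|g_n^j-\tilde g_n^j\|\to0 .
\]

c) Let $\Phi_t$ be the affine flow of $\dot b=\cB(g,b)-\nu Ag$ on $\cE$. We show that $a\leadsto\Phi_ta$. Changing the sign of $g$ if necessary, assume $t>0$.

Translate by $Rg$. Divide $[0,t/R]$ into $n$ equal intervals $[\theta_j,\theta_{j+1}]$. On each of them move freely, and at its end translate by $-(Rt/n)N(g)$. Finally translate by $-Rg$. Compare the motion with
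\[
z(\theta)=Rg+\Phi_{R\theta}a+(\theta-\theta_j)R^2N(g),\qquad\theta_j\le\theta<\theta_{j+1},
\]
which has the same jumps. The residual is $O(1)+O_R(1/n)$, and so is the exponent in (\ref{stab}). Letting $n\to\infty$ and then $R\to\infty$ proves the claim. For $c\in\cD$ we now have
\[
a\leadsto\Phi_{-t}a\leadsto\Phi_{-t}a\pm sc\leadsto a\pm s\,e^{t\cB(g,\cdot)}c.\qedhere
\]
\end{proof}

\begin{proposition}\label{crit}
If $\cD=\cE$, then properties i) and ii) of Theorem~\ref{main} hold for every $T>0$.
\end{proposition}

\begin{proof}
Let $b$ be a continuous family with values in a finite-dimensional subspace of $\cE$. Then $0\leadsto b$. Given $\eps$, take the corresponding $\delta$ and controls, of duration less than $T/2$. Since $w_0\leadsto0$, we can first enter the $\delta$-ball about $0$ in time less than $T/2$, and then wait there with zero control. We obtain a continuous family $v_p$ with $\|E_T(v_p)-b(p)\|_e<\eps$. This gives i).

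For ii), take a linear map $b:\cL\to\cE$ with $\Pi b=\mathrm{id}$, and let $B\subset\cL$ be a closed ball containing the unit neighbourhood of $S$. The projection $\Pi$ is continuous in the energy norm. Hence $p\mapsto\Pi E_T(v_p)$ is continuous by (\ref{stab}), and it is within $1/2$ of the identity if $\eps$ is small. By Brouwer's theorem, every continuous map $B\to\cL$ within $1$ of the identity covers $S$.
\end{proof}

\subsection{From one small disc to the whole domain}
The next proof uses two familiar devices. One is the mean stress of a rapidly oscillating wave, used for control in \cite{HLZ,HLZZ} among others. The other is Coron's flushing by potential flows \cite{Co}. A passage from local saturation to global control also appears in \cite{BDP2}.

\begin{proposition}[local saturation suffices]\label{local}
Let $O\subset M$ be an open disc. Suppose that the $L^2$ distance from $\rho e^{in\xi\cdot x}$ to $V$ is negligible as $n\to\infty$, for all $\rho\in C_c^\infty(O)$ and $\xi\in\R^2\setminus0$. Then $\cD=\cE$.
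\end{proposition}

\begin{proof}
Let $\cC^*=\{\phi\in H^1_0:\langle c,\phi\rangle\ge0\text{ for all }c\in\cC\}$. By the Hahn--Banach theorem, $\cD$ consists of the elements of $\cE$ orthogonal to $\cC^*$.

\emph{Step 1.} For $\psi\in C_c^\infty(M)$, direct differentiation gives
\[
N(A\psi)=\partial_1\partial_2\big((\partial_1\psi)^2-(\partial_2\psi)^2\big)-(\partial_1^2-\partial_2^2)(\partial_1\psi\,\partial_2\psi).
\]
Apply Proposition~\ref{moves} b) to the real and imaginary parts of $A(n^{-1}\rho e^{in\xi\cdot x})$, with $\rho$ real. We get
\[
\big((\xi_1^2-\xi_2^2)\partial_1\partial_2-\xi_1\xi_2(\partial_1^2-\partial_2^2)\big)\rho^2\in\cC .
\]
Take $\xi=(1,0),(0,1),(1,\pm1)$, and note that every test function is a difference of two squares. It follows that each $\phi\in\cC^*$ satisfies $\partial_1\partial_2\phi=(\partial_1^2-\partial_2^2)\phi=0$ in $O$. So $\phi$ coincides on $O$ with a polynomial
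\[
k_\phi\in\mathcal R=\spn\{1,x_1,x_2,|x|^2\}.
\]

\emph{Step 2: $k_\phi$ is constant on $\partial M$.} Let $\mathbf n$ be the outer normal. For $k\in\mathcal R$ the matrix $\nabla X_k$ is antisymmetric, and integration by parts gives
\begin{equation}\label{force}
\langle N(g),k\rangle=\frac12\oint_{\partial M}(\partial_{\mathbf n}A^{-1}g)^2\,X_k\cdot\mathbf n,\qquad g\in\cE .
\end{equation}
Let $g\in C_c^\infty(O)$ be orthogonal to $\mathcal R$. Then $g\in\cD$ by Step 1. Hence $N(g)\in\cC$, and since $N(g)$ is supported in $O$, (\ref{force}) is nonnegative for $k=k_\phi$.

For these $g$, the closure of the traces $\partial_{\mathbf n}A^{-1}g$ has codimension at most $4$ in $L^2(\partial M)$. Indeed, a function orthogonal to all of them has a harmonic extension which belongs to $\mathcal R$ on $O$, and so on $M$. If $X_{k_\phi}\cdot\mathbf n$ were negative on an arc, the boundary form in (\ref{force}) would be negative definite on an infinite-dimensional space, which is impossible. Therefore $X_{k_\phi}\cdot\mathbf n\ge0$. Its integral is zero, so it vanishes.

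\emph{Step 3.} If $M$ is a disc, let $\phi_0\in\mathcal R$ be positive in $M$ and zero on $\partial M$. Otherwise let $\phi_0=0$. By Step 2, $k_\phi\in\spn\{1,\phi_0\}$. By (\ref{force}), all values of $\cB$ are orthogonal to $\phi_0$. Put
\begin{gather*}
\cO=\{g\in C_c^\infty(O):\textstyle\int g=0\},\qquad\cO'=\cO\cap\phi_0^\perp,\\
\cD'=\cD\cap\phi_0^\perp,\qquad\cD''=\cD'+\cO .
\end{gather*}
Then $\cB(\cO,\cO)\subset\cO'\subset\cD'$. Also $\dim\cD''/\cD'\le1$, so $\cD''$ is relatively closed in the energy norm.

Let $g\in\cO'$. By Proposition~\ref{moves} c), the group $G_t=e^{t\cB(g,\cdot)}$ preserves $\cD'$. It preserves $\cD''$ too, because $G_tw-w=\int_0^tG_s\cB(g,w)\,ds\in\cD'$ for $w\in\cO$. The term $X_gA^{-1}$ in (\ref{B}) maps all of $\cE$ into $\cO$. By Duhamel's formula, $\cD''$ is therefore invariant under composition with the flow of $X_{A^{-1}g}$.

The fields $X_{A^{-1}g}$, $g\in\cO'$, span $\R^2$ at every $x\in M$. Otherwise, for some $\xi\ne0$, the derivative $\xi\cdot\nabla_xG(x,\cdot)$ of the Green function would be a polynomial on $O$. It would then be one on $M\setminus\{x\}$, although it has a pole at $x$.

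Hence the flows of these fields generate a transitive group of area-preserving maps of $M$. So every point has a neighbourhood whose test functions of zero mean lie in $\cD''$. An element of $H_0^1$ orthogonal to $\cD''$ is thus constant, that is, zero. Hence $\cD''=\cE$. If $M$ is not a disc, then $\cD=\cD''$. If it is, then $\cD'$ has codimension at most one in $\cE$, and $f_1\in\cD\setminus\cD'$.
\end{proof}

\section{Linearization at the ground state: sheared modes}\label{shear}

In this section $f=f_1$, $\lambda=\lambda_1$ and $U_t=e^{tD_1}$. The group $U_t$ preserves $\langle w,f\rangle$ and Arnold's form $\langle(1-\lambda A^{-1})w,w\rangle$ (see \cite{AK}), which is coercive on $f^\perp$. Hence
\begin{equation}\label{bdd}
\sup_{t\in\R}\|U_t\|_{L^2\to L^2}<\infty .
\end{equation}

\subsection{The flow of the ground state twists}
By Hopf's lemma, $s=|\nabla f|$ is positive on $\partial M$. For small $t\ge0$ the curve $\{f=t\}$ is a closed orbit of $X_1$; call its period $\Theta(t)$. Let $\kappa$ be the curvature of $\partial M$, positive for a disc.

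\begin{lem}\label{period}
$\Theta'(0)=-2\oint_{\partial M}\kappa s^{-2}$ and $\Theta''(0)>0$.
\end{lem}

\begin{proof}
Near $\partial M$ take coordinates $(t,\alpha)$, where $t=f$ and $\alpha$ is constant on gradient lines. The metric is $s^{-2}dt^2+b^2d\alpha^2$. Put $j=b/s$ and $m=bs$, so that $\Theta=\int j\,d\alpha$. The equation $\Delta f=-\lambda f$, the identity $b^2=mj$, and the flatness of the metric give, respectively,
\[
m_t=-\lambda tj,\qquad 2sb_t=m_t+mj_t/j,\qquad (sb_t)_t+\big(b^{-1}(s^{-1})_\alpha\big)_\alpha=0 .
\]
At $t=0$ we have $m_t=0$, $m_{tt}=-\lambda j$ and $sb_t=-\kappa b$. Thus $j_t=-2\kappa bs^{-2}$, and
\[
j_{tt}=j_t^2/j+\lambda js^{-2}-2s^{-2}\big(b^{-1}(s^{-1})_\alpha\big)_\alpha .
\]
The integral of the last term is $4\int m^{-1}((s^{-1})_\alpha)^2\,d\alpha\ge0$.
\end{proof}

The critical set of $f$ is a compact analytic subset of $M$, so $f$ has finitely many critical values. Between the critical levels, $M$ consists of finitely many annuli of closed orbits. On each of them the period is an analytic function of $f$. It is not constant. Otherwise some map of the flow at positive time would be the identity on an open set, hence on $M$, and $\Theta$ would be constant.

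Let $Z$ consist of the critical values of $f$ and of the positive levels at which the derivative of one of these period functions vanishes. By Lemma~\ref{period}, $Z$ is a countable compact subset of $(0,\max f]$. So $f^{-1}(Z)$ is a compact subset of $M$ of measure zero. We call the components of $M\setminus f^{-1}(Z)$ \emph{twist annuli}. Each has coordinates $\theta\in\R/2\pi\mathbb Z$ and $y=2\pi/\text{period}$, in which
\[
X_1=y\,\partial_\theta
\]
and the area density depends only on $y$. If $M$ is convex, then $\Theta'(0)<0$, and the coordinates of the outer annulus extend smoothly to $\partial M$. We denote by $\bar w$ the average of $w$ in $\theta$.

\subsection{Functions which are not sheared}

\begin{definition}[sheared modes]
Let $\cP$ be the space of $w\in L^2(M;\mathbb C)$ such that
\begin{equation}\label{P}
\langle U_tw,\ a(y)e^{im(\theta+ty)}\rangle\to0\qquad\text{as }t\to\pm\infty,
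\end{equation}
for every twist annulus, every integer $m\ne0$ and every $a\in C_c^\infty$. A mode is sheared if it does not belong to $\cP$.
\end{definition}

By (\ref{bdd}), the space $\cP$ is closed, and (\ref{P}) extends to square integrable amplitudes. Also $U_t\cP=\cP$. A mode $g$ with $\{f,g\}=0$ belongs to $\cP$, since $U_tg=g$ does not depend on $\theta$. In particular radial modes belong to $\cP$.

The next lemma combines the Orr mechanism with a splitting into incoming and outgoing frequencies, as in Enss's method \cite{En}.

\begin{lem}\label{compact}
Let $\chi(y)$ be smooth and compactly supported in a twist annulus. If $M$ is convex, the support is allowed to reach $\partial M$. Then $w\mapsto\chi(w-\bar w)$ is a compact operator from $\cP$ to $L^2$.
\end{lem}

\begin{proof}
Extend $u=\chi U_tw$ and $\zeta=\lambda y\chi A^{-1}U_tw$ by zero to $y\in\R$. Then $\partial_tu=y\partial_\theta u-\partial_\theta\zeta$. Extension by zero maps $H^2\cap H^1_0$ into $H^{5/4}$, so $\|\zeta(t)\|_{H^{5/4}}\le C\|w\|$ by (\ref{bdd}). For the Fourier transforms in $(\theta,y)$,
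\[
\frac{d}{dt}\,\hat u(t,m,\eta+mt)=-im\,\hat\zeta(t,m,\eta+mt).
\]
For $m\ne0$, (\ref{P}) says that $\hat u(t,m,\eta+mt)\to0$ as $t\to\pm\infty$. Integrate over $t>0$ if $m\eta\ge0$, and over $t<0$ otherwise. On the chosen half-line, if $m^2+\eta^2\ge R^2$, then
\[
|m|\,\big(m^2+(\eta+mt)^2\big)^{-5/8}\le\min(R^{-1/4},|t|^{-5/4}).
\]
By Minkowski's inequality, the $L^2$ norm of $\hat u(0,\cdot)$ over $\{m\neq0,\ m^2+\eta^2\ge R^2\}$ is at most
\[
C\|w\|\int_0^\infty\min(R^{-1/4},t^{-5/4})\,dt .
\]
The integral tends to zero as $R\to\infty$. Since the supports are bounded, compactness follows.
\end{proof}

\begin{thm}[high modes are sheared]\label{finite}
The set $\Lambda(M)$ of eigenvalues of the non-radial modes belonging to $\cP$ is finite.
\end{thm}

\begin{proof}
Suppose that $g_n\in\cP$ are such modes, with $\|g_n\|=1$ and eigenvalues $\Lambda_n\to\infty$. If $M$ is a disc, we may subtract the radial part and assume $\bar g_n=0$. Along a subsequence, $\Lambda_n^{-1}\nabla g_n\otimes\nabla g_n\,dx$ converges to a nonnegative matrix measure $\Sigma$ on $\overline M$, whose trace has mass one.

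For $\chi\in C^\infty(\overline M)$ we have
\[
\int\chi\,(\Lambda_n^{-1}|\nabla g_n|^2-g_n^2)=-\Lambda_n^{-1}\int g_n\nabla g_n\cdot\nabla\chi\to0.
\]
Hence Rellich's identity, obtained by multiplying the equation for $g_n$ by $W\cdot\nabla g_n$, yields
\begin{equation}\label{rellich}
\int_{\overline M}\nabla W:d\Sigma=\lim\frac1{2\Lambda_n}\oint_{\partial M}(\partial_{\mathbf n}g_n)^2\,W\cdot\mathbf n
\end{equation}
for every smooth field $W$ on $\overline M$. In particular $\divv\Sigma=0$ in $M$.

Since $g_n\rightharpoonup0$, Lemma~\ref{compact} gives $\|\chi(g_n-\bar g_n)\|\to0$ for the cutoffs allowed there. The $H^2$ norms of these functions are $O(\Lambda_n)$. By interpolation,
\begin{equation}\label{small}
\|\chi(g_n-\bar g_n)\|_{H^1}=o(\Lambda_n^{1/2}).
\end{equation}

\emph{There is no mass in $M$.} If $M$ is a disc, (\ref{small}) shows at once that $\Sigma=0$ on the twist annuli. Otherwise it shows that on each of them $\Sigma=\varrho(f)\,\nabla f\otimes\nabla f$, where $\varrho$ is a measure in one variable. The equation $\divv\Sigma=0$ reads
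\[
(\varrho's^2+\varrho\Delta f)\nabla f+\tfrac12\varrho\,\nabla s^2=0 .
\]
Its normal component is a linear ODE for $\varrho$, so $\varrho$ is smooth.

Suppose that $\varrho\not\equiv0$. The tangential component shows that $s$ is a function of $f$ on a smaller annulus. The level curves there are parallel, and each has constant curvature, because $\divv(\nabla f/s)$ is a function of $f$. So they are concentric circles. By analyticity the rotation field about their centre annihilates $f$ on all of $M$. Then $M$ is a disc, a contradiction.

Thus $\Sigma|_M$ is carried by the compact set $f^{-1}(Z)$. In (\ref{rellich}) take $W$ compactly supported in $M$ and equal to $x$ near this set. We obtain $\Sigma|_M=0$.

\emph{There is no mass on $\partial M$.} Let $\tau$ be the unit tangent. Taking $W=fW'$ in (\ref{rellich}), with $W'$ arbitrary, gives $\Sigma\mathbf n=0$. So $\Sigma=\tau\otimes\tau\,\mu$ for a probability measure $\mu$ on $\partial M$. Taking $W=\alpha\tau$ on the boundary gives $\int\partial_\tau\alpha\,d\mu=0$ for all $\alpha$, so $\mu$ is normalized arc length. Taking $W=\alpha\mathbf n$ with $\alpha\ge0$ gives $\int\alpha\kappa\,d\mu\ge0$.

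Hence $M$ is convex, and (\ref{small}) holds up to the boundary. Since $X_1\bar g_n=0$, it follows that $\Sigma(\tau,\tau)=0$. This is a contradiction.
\end{proof}

\section{Bracket computations}\label{lie}

In this section and the next we assume that
\begin{equation}\label{H}
\{f_1,f_2\}\not\equiv0\quad\text{and the forcing has no symmetry.}
\end{equation}
We use Nagano's theorem \cite{Na}: if a Lie algebra of analytic vector fields has rank $k$ at a point, then through that point there passes a $k$-dimensional analytic submanifold to which all the fields are tangent.

\subsection{The algebra of vector fields}
Let $\fg$ be the Lie algebra generated by $X_1,\dots,X_d$. Its elements are fields $X_a$, with $a\in\cE$ analytic in $M$. It carries the invariant inner product $(X_a,X_b)\mapsto\langle a,b\rangle$. Let $M_0\subset\overline M$ be the set where $\fg$ has rank $2$. It is an open subset of $M$, of full measure by (\ref{H}).

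Let $\fg_x$ consist of the fields vanishing at $x$, and let $\fg_x^2$ consist of those with zero $1$-jet at $x$. Let $\mathfrak h_x\subset\mathfrak{sl}_2(\R)$ be the algebra of linear parts of the fields in $\fg_x$.

\begin{lem}\label{iso}
Let $x\in M_0$. Then $\mathfrak h_x=\mathfrak{sl}_2(\R)$. Every proper subalgebra of $\fg$ which contains $\fg_x^2$ is contained in $\fg_x$.
\end{lem}

\begin{proof}
Let $\varphi_t$ be the flow of an element of $\fg$, and let $Y\in\fg$. The $1$-jet of $\varphi_t^*Y$ at $x$ is analytic in $t\in\R$, and all its derivatives at $t=0$ lie in the space $j^1_x\fg$ of $1$-jets of elements of $\fg$. Hence $\varphi_t$ carries $j^1_x\fg$ to $j^1_{\varphi_t(x)}\fg$, and $\mathfrak h_x$ to $\mathfrak h_{\varphi_t(x)}$. In particular $\dim\mathfrak h_x$ is locally constant on $M_0$.

On a twist annulus write $X_2=\alpha\partial_\theta+\beta\partial_y$. Up to a nonvanishing factor, $\beta_\theta$ equals $X_1^2f_2$. This analytic function is not identically zero, because $\langle X_1^2f_2,f_2\rangle=-\|X_1f_2\|^2$. So $\beta_\theta\ne0$ on an open dense set.

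Let $x=(\theta_0,y_0)$ belong to this set. At the times $t=2\pi n/y_0$, the flow of $X_1$ coincides with the flow of $W=(y-y_0)\partial_\theta$. The $1$-jet at $x$ of the pull-back of $X_2$ by the flow of $W$ is a polynomial in $t$. It lies in $j^1_x\fg$ for infinitely many $t$, so all its coefficients do. One of them is proportional to the $1$-jet of $[W,[W,X_2]]$, which equals
\[
-2\beta_\theta(x)\,(y-y_0)\,\partial_\theta .
\]
Thus $\mathfrak h_x$ contains a nonzero nilpotent element with kernel $\R X_1(x)$. If $\mathfrak h_x\ne\mathfrak{sl}_2$, this kernel is the unique $\mathfrak h_x$-invariant line. Were this so on an open set, the flow of $X_2$ would preserve the line field $\R X_1$ there, which means that $\beta_\theta=0$. The first assertion follows.

We have $\fg^2_x\neq0$, since $\mathfrak{sl}_2(\R)$ admits no invariant inner product. A nonzero element of $\fg_x^2$ vanishes at $x$ to finite order, and a suitable bracket lowers this order by one. So some element of $\fg_x^2$ has a nonzero quadratic part, which is the Hamiltonian field of a cubic form. Since $\mathfrak h_x$ acts irreducibly on cubic forms, all cubic forms occur.

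Let a subalgebra $\mathfrak k\supset\fg_x^2$ contain a field $Y$ with $Y(x)\ne0$. The linear parts of $[Y,\fg_x^2]$ fill $\mathfrak{sl}_2$, so $\mathfrak k\supset\fg_x$. The values of $[\fg_x,Y]$ at $x$ fill $\R^2$, so $\mathfrak k=\fg$.
\end{proof}

For $Y\in\fg$ put $p_Y(x,\xi)=\xi\cdot Y(x)$. Let $\tilde Y=\partial_\xi p_Y\cdot\partial_x-\partial_xp_Y\cdot\partial_\xi$ be the cotangent lift of $Y$, so that $\tilde Yp_{Y'}=p_{[Y,Y']}$. By Lemma~\ref{iso}, the lifts span the tangent space at every point of
\[
\mathcal M=M_0\times(\R^2\setminus0).
\]
Hence four of the functions $p_Y$ serve as local coordinates near any point of $\mathcal M$. The \emph{fibre} of $z\in\mathcal M$ is the set of points of $M\times\R^2$ at which all the $p_Y$ take the same values as at $z$.

The next lemma prevents fibres from escaping to infinity or to $\partial M_0$. The idea of recognizing points by their isotropy subalgebras goes back to Shanks and Pursell \cite{SP}.

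\begin{lem}\label{proper}
Let $z=(x,\xi)\in\mathcal M$, and let $\zeta_n=(x_n,\eta_n)\in M\times\R^2$ satisfy $p_Y(\zeta_n)\to p_Y(z)$ for all $Y\in\fg$. Then a subsequence converges to a point $z'\in\mathcal M$. Moreover $z'=\tilde\sigma(z)$, where $\tilde\sigma$ is the cotangent lift of a local analytic diffeomorphism $\sigma$ which preserves every field of $\fg$.
\end{lem}

\begin{proof}
For large $n$ we have $\eta_n\ne0$. We may assume that $x_n\to x'\in\overline M$ and $\eta_n/|\eta_n|\to\eta$.

Let $R=\xi\cdot\partial_\xi$ be the Euler field. Let $\mathfrak b$ be the subalgebra of those $Y$ for which $\tilde Y=\chi(Y)R$ at $z$, with some number $\chi(Y)$. This means that $Y(x)=0$ and that $\xi$ is an eigencovector of the linear part of $Y$. Define $\mathfrak b'$ and $\chi'$ in the same way at $(x',\eta)$. Note that $\chi'$ vanishes on $[\mathfrak b',\mathfrak b']$.

Choose $Y^1,\dots,Y^4\in\fg$ whose lifts form a basis at $z$. The matrix $(p_{[Y^j,Y^l]})$ is invertible at $z$, hence at $\zeta_n$ for large $n$. So the lifts also form a basis at $\zeta_n$. For $Y\in\mathfrak b$ write
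\[
\tilde Y-\chi(Y)R=\textstyle\sum_jb_{j,n}\tilde Y^j\quad\text{at }\zeta_n .
\]
Apply both sides to $p_{Y^l}$. The left side gives $(p_{[Y,Y^l]}-\chi(Y)p_{Y^l})(\zeta_n)$, which tends to zero. Hence $b_{j,n}\to0$. The displayed relation is invariant under dilations of $\eta_n$, so in the limit $\tilde Y=\chi(Y)R$ at $(x',\eta)$. Therefore
\[
\fg_x^2\subset\mathfrak b\subset\mathfrak b'\subset\fg_{x'},\qquad\chi'|_{\mathfrak b}=\chi .
\]

Since $\mathfrak h_x=\mathfrak{sl}_2$, some element of $[\fg,\fg]\cap\mathfrak b$ has $\chi\ne0$. Hence $\mathfrak b'\ne\fg$. By Lemma~\ref{iso}, $\mathfrak b'\subset\fg_x$, so $\mathfrak b'$ has codimension at least $2$ in $\fg$. Its codimension in $\fg_{x'}$ is at most $1$, so $\fg_{x'}\ne\fg$. By Lemma~\ref{iso} again, $\fg_{x'}\subset\fg_x$. Comparing codimensions, $\fg_{x'}=\fg_x$.

Thus $x'\in M_0$. The convergence of all $\eta_n\cdot Y(x_n)$ now implies that $\eta_n\to\xi'\ne0$. The algebra of fields $(Y,Y)$ on $M\times M$ has rank $2$ at $(x,x')$. Its integral surface is the graph of the required $\sigma$. Finally, $\tilde\sigma$ preserves each $p_Y$, so $\tilde\sigma(z)=(x',\xi')$.
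\end{proof}

Each fibre is therefore compact and discrete, hence finite. Its points have distinct projections to $M$.

\subsection{The algebra of linearized Euler operators}
Let $\fL$ be the Lie algebra of operators on $\cE$ generated by $D_1,\dots,D_d$.

\begin{lem}\label{ops}
Every $D\in\fL$ has the form $Y+K$, where $Y\in\fg$ and $K$ is bounded on $L^2$ and on each $H^k\cap H^1_0$. Every $Y\in\fg$ occurs. In the interior of $M$, $-iK$ is a classical pseudodifferential operator of order $-1$. Its principal symbol $k_D$ is real and satisfies
\begin{equation}\label{symb}
k_{D_i}=-\lambda_ip_{X_i}|\xi|^{-2},\qquad k_{[D,D']}=\tilde Yk_{D'}-\tilde Y'k_D .
\end{equation}
Finally, $e^{tD}V=V$ for all $t\in\R$.
\end{lem}

\begin{proof}
Conjugating $A$ by flows of fields in $\fg$ gives a smooth family of elliptic Dirichlet problems. Differentiating their inverses, we see that every iterated commutator $G$ of $A^{-1}$ with fields in $\fg$ (including $A^{-1}$ itself) maps $H^k$ to $H^{k+2}\cap H^1_0$ for $k\ge0$. The sums of products of operators $YG$, $Y\in\fg$, form an algebra of bounded operators. It contains $X_iA^{-1}$ and is stable under commutators with $\fg$. So it contains every $K$. The statements on symbols follow from the interior parametrix of $A$ and the commutator formula.

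The commutator $[Y,K]$ is bounded, so $e^{sD}=e^{sY}(1+sK+O(s^2))$ in the operator norm of $L^2$, with $e^{sY}$ unitary. Similarly $e^{-sY'}Ke^{sY'}=K+O(s)$. Hence both families
\[
F(t)=e^{tD}e^{tD'}\quad\text{and}\quad F(t)=e^{\sqrt tD}e^{\sqrt tD'}e^{-\sqrt tD}e^{-\sqrt tD'}
\]
have norm at most $1+Ct$ for small $t\geq0$. On the core $\cE$ their derivatives at zero are $D+D'$ and $[D,D']$. Under these conditions, Chernoff's theorem \cite{Ch} states that $F(t/n)^n$ converges strongly to the group with that generator. So the invariance of $V$ passes from the $D_i$ to all of $\fL$.
\end{proof}

The vector fields alone may fail to distinguish the points of a fibre. The nonlocal terms $K$ do distinguish them.

\begin{lem}\label{sep}
Let $z_1,\dots,z_k$ be a fibre. There is $D=Y+K\in\fL$ such that $\tilde Y$ vanishes at $z_1,\dots,z_k$ and the numbers $k_D(z_l)$ are pairwise distinct.
\end{lem}

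\begin{proof}
By Lemma~\ref{proper}, the linear condition $\tilde Y(z_l)=0$ does not depend on $l$. So it suffices to separate two given points $z$ and $z'=\tilde\sigma(z)$. Suppose that this is impossible; we show that $z'=z$.

Put $\kappa_D=k_D-k_D\circ\tilde\sigma$. By (\ref{symb}), the analytic fields $\tilde Y+\kappa_D\partial_s$ form a Lie algebra near $(z,0)\in\mathcal M\times\R$. By our supposition its rank there is $4$. Nagano's theorem gives an analytic function $F$ near $z$ with
\[
\tilde YF=\kappa_D\qquad\text{for all }D\in\fL .
\]
Solving four of these equations, we see that the components of $dF$ are rational in $\xi$, with coefficients meromorphic in $x$. We also see that the form $dF$ is homogeneous of degree $-1$. Hence $F+\xi\cdot\partial_\xi F$ is constant, and $F$ itself is rational in $\xi$. With $Q=|\xi|^2\circ\tilde\sigma$, a real quadratic form in $\xi$, we have
\begin{equation}\label{pole}
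\tilde X_1F=-\lambda_1p_{X_1}\big(|\xi|^{-2}-Q^{-1}\big).
\end{equation}

Consider poles along the irreducible polynomial $\pi=\xi_1+i\xi_2$. The linear form $\tilde X_1\pi$ is not divisible by $\pi$. Indeed, its value at $\xi=(1,i)$ is $-i(\partial_1+i\partial_2)^2f_1$, which is not identically zero because $f_1\notin\mathcal R$. So $\tilde X_1$ raises the order of an existing pole by exactly one, and it creates no new pole. The left side of (\ref{pole}) thus cannot have a simple pole along $\pi$.

On the other hand, $\pi$ does not divide the real form $p_{X_1}$, and it divides $Q$ only if $Q$ is proportional to $|\xi|^2$. So the right side has a simple pole unless $Q\equiv|\xi|^2$. We conclude that $\sigma$ is the germ of a Euclidean isometry.

Since $\sigma$ preserves $X_i$, we have $f_i\circ\sigma=(\det d\sigma)f_i+c_i$ locally. The eigenvalue equation gives $c_i=0$, and $f_1>0$ gives $\det d\sigma=1$. These identities extend to a component of $M\cap\sigma^{-1}M$. That component has no boundary point in $M$, for at such a point we would have $f_1>0=f_1\circ\sigma$. Hence $\sigma M\subset M$, and likewise $\sigma^{-1}M\subset M$. So $\sigma$ is a rotation of $M$ which preserves all the $f_i$. By (\ref{H}) it is the identity.
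\end{proof}

\section{An alternative for the space of compatible directions}\label{pack}

\begin{thm}[all waves or none]\label{alt}
Assume (\ref{H}), and let $O$ be a component of $M_0$. Then one of the two spaces $W=V$, $W=V^\perp$ has the following property. For every $a\in C_c^\infty(O)$, and every real function $S$ which is smooth and has no critical points near the support of $a$, the $L^2$ distance from $ae^{iS/\eps^2}$ to $W$ is negligible as $\eps\to0$.
\end{thm}

The plan resembles the proof of Burnside's theorem by means of an operator of rank one. From $\fL$ we build a Schr\"odinger-type operator with finitely many wells, and we show that the ground state of each well must lie on one side of the decomposition $V\oplus V^\perp$. The analysis of the wells is the harmonic approximation of \cite{HS,Si}. We denote by $P$ and $P'$ the orthogonal projections onto $V$ and $V^\perp$.

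\subsection{An operator with finitely many wells}
Fix $z^0\in\mathcal M$, with fibre $\{\tilde\sigma_l(z^0)\}_{l=1}^k$, where $\sigma_1=\mathrm{id}$. Let $z$ vary in a small closed ball $\cU$ about $z^0$, and put $z_l=(x_l,\xi_l)=\tilde\sigma_l(z)$.

There are $D^j=Y^j+K^j\in\fL$, $1\le j\le m$, such that the functions $p_j=p_{Y^j}$ have two properties. First, $p_1,\dots,p_4$ are coordinates near each $z_l$. Second, for some $c>0$,
\begin{equation}\label{coer}
\sum_{j=1}^m|p_j(x,\eta)-p_j(z)|^2\ge c\min_l|x-x_l|^2,\qquad(x,\eta)\in M\times\R^2,\ z\in\cU .
\end{equation}
Indeed, on small neighbourhoods of the points $\tilde\sigma_l(z^0)$ the second property follows from the first. Enumerate a countable spanning set of $\fg$. For some $m$, the sum in (\ref{coer}) with $z=z^0$ is bounded away from zero outside these neighbourhoods; otherwise a diagonal sequence would contradict Lemma~\ref{proper}. The bound persists for $z$ near $z^0$.

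Let $D^0=Y^0+K^0$ be given by Lemma~\ref{sep} at $z^0$. Subtract from it a combination of $D^1,\dots,D^4$, with coefficients smooth in $z$ and zero at $z^0$, so that $\tilde Y^0(z_l)=0$ for all $z\in\cU$. If $\cU$ is small, the numbers $k_{D^0}(z_l)$ remain distinct.

Put $c_0=1$ and $c_j=p_j(z)/\eps$ for $j\ge1$. Define
\[
T_j=-i\eps D^j-c_j,\qquad T_j^\circ=-i\eps Y^j-c_j,\qquad L=\sum_{j=0}^mT_j^2,\qquad L^\circ=\sum_{j=0}^m(T_j^\circ)^2 .
\]
The operators $T_j^\circ$ are self-adjoint, and $\|T_j-T_j^\circ\|=O(\eps)$. All estimates below are uniform in $z\in\cU$.

\subsection{Approximate ground states}
A \emph{packet} at $z_l$ is a family of the form
\begin{equation}\label{packet}
\eps^{-1}e^{i\xi_l\cdot(x-x_l)/\eps^2}\,a(\eps,q),\qquad q=(x-x_l)/\eps,
\end{equation}
multiplied by a cutoff equal to one near $x_l$. Here the amplitude has an asymptotic expansion $\sum_{n\ge0}\eps^na_n(q)$ in the Schwartz space. Packets are tempered, and the expansion determines a packet up to a family negligible in $C^\infty(\overline M)$.

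A field $-i\eps Y$ acts on amplitudes as
\begin{equation}\label{resc}
\eps^{-1}\xi_l\cdot Y(x_l+\eps q)-iY(x_l+\eps q)\cdot\partial_q .
\end{equation}
The operator $A$ acts as $\eps^{-4}(|\xi_l|^2-2i\eps\xi_l\cdot\partial_q-\eps^2\Delta_q)$. By elliptic regularity, $A^{-1}$ acts as the formal inverse, up to errors negligible in $C^\infty(\overline M)$. So the elements of $\fL$ and their adjoints act on amplitudes as formal series in $\eps$ of differential operators with polynomial coefficients. By Lemma~\ref{ops}, both $-iK$ and its adjoint act as $\eps^2k_D(z_l)+O(\eps^3)$.

The leading term of $T_0$ is $-1$, since $\tilde Y^0(z_l)=0$. Hence the leading term of $L$ is
\[
L_l=1+\sum_{j=1}^m\big(\partial_xp_j(z_l)\cdot q-i\partial_\xi p_j(z_l)\cdot\partial_q\big)^2 .
\]
The sum is the Weyl quantization of a positive definite quadratic form, that is, a harmonic oscillator. So the lowest eigenvalue $\mu_0$ of $L_l$ is simple, and its normalized eigenfunction $\gamma_l$ is a centred complex Gaussian. The operator $L_l-\mu_0$ is invertible on the Schwartz functions orthogonal to $\gamma_l$.

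Solving order by order and using Borel's lemma, we obtain packets $e_l$ with leading amplitude $\gamma_l$, and numbers $\mu_l=\mu_0+O(\eps)$, such that
\begin{equation}\label{quasi}
(L-\mu_l)e_l\ \text{ is negligible in }C^\infty(\overline M).
\end{equation}
They can be chosen smooth in $z$ and in $\eps>0$. The formal series of $\mu_l$ is unique.

Composition with $\sigma_l$ maps packets at $z_l$ to packets at $z_1$ and commutes with $L^\circ$. So neither $\mu_0$ nor the corresponding series $\mu^\circ$ for $L^\circ$ depends on $l$. On amplitudes,
\[
L-L^\circ=2\eps^3\textstyle\sum_{j=0}^mk_{D^j}(z_l)\,T_j^\circ+O(\eps^4).
\]
For $j\ge1$ the leading term of $T_j^\circ$ is odd in $q$, while $\gamma_l$ is even. Therefore $\mu_l=\mu^\circ-2\eps^3k_{D^0}(z_l)+O(\eps^4)$, and
\begin{equation}\label{split}
|\mu_l-\mu_{l'}|\ge c\,\eps^3\qquad(l\ne l').
\end{equation}
The same construction for $L^*=\sum(T_j^*)^2$ gives packets $e_l^*$, with the same leading amplitudes, which satisfy the analogues of (\ref{quasi}) and (\ref{split}). In particular
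\begin{equation}\label{pair}
\langle P'e_l,e_l^*\rangle+\langle e_l,Pe_l^*\rangle=\langle e_l,e_l^*\rangle\to1 .
\end{equation}

\subsection{Counting the ground states}
Let $\mathcal Q=\{u\in L^2:Yu\in L^2\text{ for all }Y\in\fg\}$, where each $Y$ is understood as the generator of its unitary group. On $\mathcal Q$ define
\[
\ell(u,u')=\textstyle\sum_j\langle T_ju,T_j^*u'\rangle .
\]

\begin{lem}\label{count}
Let $\eps\to0$ along a sequence on which $z$ converges. Suppose that for each term there are $k'$ orthonormal vectors $u\in\mathcal Q$, each with $\operatorname{Re}\ell(u,u)\le\mu_0+o(1)$. Then $k'\le k$.
\end{lem}

\begin{proof}
Since $\|T_j-T_j^\circ\|=O(\eps)$, we have $\sum_j\|T_j^\circ u\|^2\le\mu_0+o(1)$. The fields $Y^1,\dots,Y^m$ span $\R^2$ on an open set of full measure, and there $u\in H^1_{\rm loc}$. Where $u\ne0$, put $\eta=\eps^2\operatorname{Im}(\nabla u/u)$. Then $\operatorname{Re}(T_j^\circ u/u)=(p_j(x,\eta)-p_j(z))/\eps$ for $j\ge1$. By (\ref{coer}),
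\[
\textstyle\sum_j|T_j^\circ u|^2\ge c\,\eps^{-2}\min_l|x-x_l|^2\,|u|^2\quad\text{almost everywhere}.
\]

On fixed small discs about the $x_l$, write $u$ in the form (\ref{packet}), with amplitudes $a_l$. The mass of $u$ outside the discs tends to zero, and the functions $|q|a_l$ are bounded in $L^2$. By (\ref{resc}), so are the $\nabla a_l$. Along a subsequence the $a_l$ converge strongly in $L^2(\R^2)$. By weak lower semicontinuity, their limits satisfy
\[
\textstyle\sum_l\|a_l\|^2=1,\qquad\sum_l\langle L_la_l,a_l\rangle\le\mu_0 .
\]
Thus each limit $a_l$ is a multiple of $\gamma_l$. Strong convergence preserves inner products, so we obtain $k'$ orthonormal vectors in a space of dimension $k$.
\end{proof}

\begin{lem}\label{tri}
a) The projection $P$ preserves $\mathcal Q$, and $\ell(u,u')=0$ for $u\in V\cap\mathcal Q$, $u'\in V^\perp\cap\mathcal Q$.

b) Let $e$ be a tempered family. If $\|P'e\|$ is negligible, so is $\|P'Le\|$. If $\|Pe\|$ is negligible, so is $\|PL^*e\|$.
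\end{lem}

\begin{proof}
a) We have $P'e^{tD}P=0$ and $\|e^{tD}-e^{tY}\|=O(t)$. So $P'e^{tY}P=O(t)$, and by taking adjoints $Pe^{tY}P'=O(t)$. Thus $[P,e^{tY}]=O(t)$, and $P$ preserves the domain of $Y$. Moreover $T_ju\in V$ and $T_j^*u'\in V^\perp$, because $e^{tD}$ preserves $V$ and $e^{tD^*}$ preserves $V^\perp$.

b) We have $\|P'e^{tD}e\|\le C\|P'e\|$ for $0<t\le1$. Taylor's formula gives
\[
\|P'De\|\le Ct^{-1}\|P'e\|+Ct\|D^2e\| .
\]
Take for $t$ an arbitrarily high power of $\eps$. This shows that $\|P'De\|$ is negligible, and we repeat the argument. The adjoint case is identical.
\end{proof}

\begin{lem}\label{dich}
Either $\|P'e_1\|$ or $\|Pe_1^*\|$ is negligible, uniformly on $\cU$.
\end{lem}

\begin{proof}
We first show that the minimum of the two is uniformly negligible. Otherwise both are bounded below by a fixed power of $\eps$ along some sequence on which $\eps\to0$ and $z$ converges. Pass to a subsequence on which each of the $2k$ quantities $\|P'e_l\|$, $\|Pe_l^*\|$ is either negligible or bounded below by a power of $\eps$. Let $I$ and $I^*$ be the sets of indices for which $\|P'e_l\|$ and $\|Pe^*_l\|$, respectively, are of the second kind. By (\ref{pair}), $I\cup I^*=\{1,\dots,k\}$. Since $1\in I\cap I^*$,
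\[
|I|+|I^*|\ge k+1 .
\]

We claim that, for some $n$ and all small $\eps$ in the sequence,
\begin{equation}\label{indep}
\Big\|\sum_{l\in I}b_lP'e_l\Big\|\ge\eps^n\max|b_l|\qquad\text{for all }b_l\in\mathbb C .
\end{equation}
If not, then along a subsequence the left side is negligible for some coefficients with $|b_l|\le1=|b_{l_0}|$, where $l_0$ is fixed. Apply $\prod_{l\ne l_0}(L-\mu_l)$ to $\sum b_le_l$. By Lemma~\ref{tri} b), (\ref{quasi}) and (\ref{split}), $\|P'e_{l_0}\|$ is negligible. This contradicts $l_0\in I$.

Apply the Gram--Schmidt process to the vectors $P'e_l$, $l\in I$. We get orthonormal vectors $u_l=P'\tilde e_l$, where $\tilde e_l$ is a combination of the $e_{l'}$ with $l'\in I$, $l'\le l$. By (\ref{indep}) its coefficients are polynomially bounded. So, up to a negligible error, $P'(L-\mu_l)\tilde e_l$ lies in the span of the $u_{l'}$ with $l'<l$. By Lemma~\ref{tri} a),
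\[
\ell(u_l,u_l)=\ell(\tilde e_l,u_l)=\langle L\tilde e_l,u_l\rangle=\mu_0+o(1).
\]
In the same way the vectors $Pe_l^*$, $l\in I^*$, yield orthonormal vectors $u=P\tilde e_l^*\in V$ with $\ell(u,u)=\langle u,L^*\tilde e_l^*\rangle=\mu_0+o(1)$. The two systems are mutually orthogonal. This contradicts Lemma~\ref{count}.

Thus the minimum is negligible. By (\ref{pair}), the sum of the two norms is at least $1/2$ for $\eps<\eps_0$. Both norms are continuous on the connected set $\cU\times(0,\eps_0)$. So, if $\eps_0$ is small, the same one is the smaller throughout.
\end{proof}

\subsection{Proof of Theorem~\ref{alt}}
By Lemma~\ref{dich}, for one of the spaces $W=V,V^\perp$ we have packets $e[z]$ at $z\in\cU$, with Gaussian leading amplitudes $\gamma_z$, whose distance to $W$ is uniformly negligible.

Suppose first that $z(x)=(x,dS(x))$ lies in the interior of $\cU$ for $x$ in the support of $a$. Let $\beta$ be a smooth function supported there. The substitution $x'=x-\eps q$ and Taylor's formula give
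\[
\eps^{-1}\int\beta(x')\,e^{iS(x')/\eps^2}\,e[z(x')](x)\,dx'\sim e^{iS(x)/\eps^2}\big(\Gamma\beta+\eps\beta_1+\eps^2\beta_2+\cdots\big).
\]
The functions $\beta_n$ are smooth and supported in the support of $\beta$, and
\[
\Gamma(x)=\int\gamma_{z(x)}(q)\,e^{-iS''(x)q\cdot q/2}\,dq
\]
is nonzero, being the integral of a complex Gaussian. The left side is at negligible distance from $W$. Take $\beta=a/\Gamma$, and then remove the terms of orders $\eps,\eps^2,\dots$ successively in the same way. It follows that $ae^{iS/\eps^2}$ is at negligible distance from $W$.

Thus every point of $\mathcal M$ has a neighbourhood for which this conclusion holds with $W=V$ or with $W=V^\perp$. It cannot hold with both, because $\|ae^{iS/\eps^2}\|=\|a\|$. So $W$ is the same on the connected set $O\times(\R^2\setminus0)$. A partition of unity completes the proof. \qed

\section{Controllability on an arbitrary smooth simply connected domain}\label{gen}

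\begin{thm}[controllability via a sheared mode]\label{key}
Let $f_1$ be the ground state and let $f_2$ be sheared. Then properties i), ii), iii) of Theorem~\ref{main} are equivalent, for all $\nu\ge0$ and $T>0$.
\end{thm}

\begin{proof}
If $\sigma$ is a symmetry, then by uniqueness every solution starting from $0$ is $\sigma$-invariant. It is therefore orthogonal to $\phi-\phi\circ\sigma$ for all $\phi\in\cE$. So i) and ii) fail.

Assume iii). Since $f_2\notin\cP$, we have $\{f_1,f_2\}\not\equiv0$, and (\ref{H}) holds. Suppose that Theorem~\ref{alt} gives $W=V^\perp$ on every component of $M_0$. The curve $U_tf_2$ lies in $V$ and is bounded, by (\ref{bdd}). Hence
\[
\langle U_tf_2,\ ae^{imty}\rangle\to0\qquad(t\to\pm\infty,\ m\ne0)
\]
for every test function $a$ supported in the intersection of $M_0$ with a twist annulus. Such functions are dense in $L^2$ of the annulus. So $f_2\in\cP$, a contradiction.

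Therefore $W=V$ on some component. Proposition~\ref{local} gives $\cD=\cE$, and Proposition~\ref{crit} gives i) and ii).
\end{proof}

Theorem~\ref{main} follows from Theorems~\ref{finite} and~\ref{key}.

\begin{proof}[Proof of Corollary~\ref{two}]
On a disc, take modes proportional to the cosine of the polar angle, with large eigenvalues. Otherwise the rotations of $M$ form a finite cyclic group, with a generator $\sigma$ of order $n\ge1$. The space $\{w:w\circ\sigma=e^{2\pi i/n}w\}$ is infinite-dimensional and invariant under $A^{-1}$. So it contains eigenfunctions $w$ with arbitrarily large eigenvalues, and we may assume that $f_2=\operatorname{Re}w\ne0$. No nontrivial power of $\sigma$ has eigenvalue $1$ on the span of $w$ and its complex conjugate. Hence the pair $f_1,f_2$ has no symmetry, and Theorem~\ref{main} applies. If $n=1$, condition iii) holds for every choice of $f_2$. Finally, if a single mode is forced, the line which it spans is invariant.
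\end{proof}

\section{NS/Euler system on the disc}\label{disc}

In polar coordinates $(r,\vartheta)$ on the unit disc, consider the modes
\begin{equation}\label{bessel}
J_m(j_{m,k}r)\cos(m\vartheta+\alpha),\qquad m\ge0,\ k\ge1,\ \alpha\in\R,
\end{equation}
where $j_{m,k}$ is the $k$th positive zero of the Bessel function $J_m$. Here the criterion becomes arithmetic, as on the torus.

\begin{thm}[controllability on the disc]\label{discthm}
Let finitely many modes (\ref{bessel}) be forced, the ground state among them. Let $\nu\ge0$ and $T>0$. Each of the properties i), ii) of Theorem~\ref{main} holds if and only if the greatest common divisor of their numbers $m$ equals $1$. In particular both hold for the pair $J_0(j_{0,1}r)$, $J_1(j_{1,1}r)\cos\vartheta$.
\end{thm}

\begin{proof}
The arithmetic condition says that there is no symmetry, and it forces $m\ge1$ for some forced mode. By Theorem~\ref{key} and the first paragraph of its proof, it remains to show that every mode with $m\ge1$ is sheared.

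We have $X_1=-\Omega(r)\partial_\vartheta$, where $\Omega=-f_1'/r$ is positive on $[0,1]$. Since $(J_1(x)/x)'=-J_2(x)/x$, we have $\Omega'<0$ on $(0,1]$. So the punctured disc is a single twist annulus.

The space $\cP$ is invariant under rotations. It therefore splits into the subspaces $\cP_m$ of functions of the form $w(r)e^{im\vartheta}$. Let $m\ge1$. On $\cP_m$ the operator $D_1=-im\Omega(1-\lambda_1A^{-1})$ is bounded, and it is skew-adjoint for the inner product given by Arnold's form. By Lemma~\ref{compact}, multiplication by $\Omega-\Omega(0)$ is compact on $\cP_m$, being a norm limit of cutoffs. So $D_1+im\Omega(0)$ is compact on $\cP_m$, and $\cP_m$ has a basis of eigenfunctions of $D_1$.

Let $we^{im\vartheta}=A(\psi e^{im\vartheta})$ be any $L^2$ eigenfunction of $D_1$ with imaginary eigenvalue. For some real $c$,
\[
w=-\psi''-\frac{\psi'}r+\frac{m^2}{r^2}\psi=\frac{\lambda_1\Omega}{\Omega-c}\,\psi,\qquad\psi(1)=0 .
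\]
We may take $\psi$ real; it is $C^1$ on $(0,1]$. If $c\ge\Omega(0)$, then $w\psi\le0$, which forces $\psi=0$. So $c<\Omega(0)$.

Let $r_c$ be the zero of $\Omega-c$ in $(0,1)$, or $r_c=1$ if there is none. Since $w\in L^2$, we have $\psi(r_c)=0$ in either case. On $(r_c,1)$ we have $w\psi\le0$, so $\psi=0$ there. Thus $\psi\not\equiv0$ on $(0,r_c)$, and we may normalize it by $\psi\sim r^m$ at $0$.

The function $\psi_*=r(\Omega-c)$ is positive on $(0,r_c)$ and solves the same equation with $m=1$. Hence
\[
r(\psi'\psi_*-\psi\psi_*')=(m^2-1)\int_0^r\frac{\psi\psi_*}{r'}\,dr' .
\]
It follows that $\psi/\psi_*$ is positive and nondecreasing. Since $\psi(r_c)=0$, this forces $\psi_*(r_c)=0$. The left side then vanishes at $r_c$, so $m=1$ and $\psi$ is a multiple of $\psi_*$ on $(0,r_c)$. As $\psi_*'(r_c)\ne0$ and $\psi$ is $C^1$, we must have $r_c=1$.

Thus $\cP_m=0$ for $m\ge2$, and $\cP_1\subset\mathbb C\,r\Omega e^{i\vartheta}$. The last function does not vanish on the boundary. So no mode with $m\ge1$ belongs to $\cP$.
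\end{proof}

\end{document}
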